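# A short proof of exponential local convergence for Riemannian conic particle descent on Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giard, De Castro, Denis and Marteau proved that Riemannian Conic Particle Gradient Descent (CPGD) converges exponentially near a non-degenerate solution of the Beurling-LASSO for Gaussian mixtures with unknown diagonal covariances. We give a short, self-contained proof of their theorem. Close to optimality, the Fréchet derivative at the current measure is convex on a fixed ball around each atom of the solution. Its tangent inequality, followed by Cauchy–Schwarz, replaces the second-order expansions of the original argument. The proof also gives a stronger statement. In terms of the regularization parameter $\kappa\le1$, the admissible initial gap improves from order $\kappa^{12}$ to $\kappa^2$, and the rate from order $\kappa^6$ to $\kappa$. This order for the rate is optimal.

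## 1 Introduction

This note revisits the main convergence result of [Giard et al., 2026], their Theorem 3.1. We begin with the problem it concerns and the arguments previously available.

**The Beurling-LASSO.** The BLASSO [De Castro and Gamboa, 2012] fits an observation by a superposition of parameterized features. Here the unknown is a nonnegative measure on the parameter space, and its mass is penalized with a factor $\kappa$. For Gaussian mixtures, a parameter consists of a mean and a vector of standard deviations.

**Conic Particle Gradient Descent.** CPGD [Chizat, 2022] represents the measure by finitely many particles, whose weights are updated multiplicatively and whose positions follow a gradient. In the version of [Giard et al., 2026], positions move along Fisher–Rao geodesics and are frozen near the boundary of the domain. A small step lowers the objective by a multiple of a squared gradient norm $G$. The difficulty is to prove a Polyak–Łojasiewicz inequality, that is, to bound $G$ from below by a multiple of the optimality gap, uniformly in the number of particles.

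**Related works.** The closest results are [Chizat, 2022, Section 3], on compact manifolds without boundary, and its adaptation in [Giard et al., 2026, Appendix D]. Their method is to expand both $G$ and the gap around the solution and to compare the expansions.

We follow instead the classical argument by which convexity and quadratic growth imply the Polyak–Łojasiewicz inequality [Karimi et al., 2016, Appendix A]. The particle objective is not convex, so a substitute for convexity is needed. The ingredients have the following precedents.

- Quadratic growth over measures is studied in [Chizat, 2022; Wachsmuth and Walter, 2024].
- The stability of the curvature of a dual certificate is used for support recovery in [Duval and Peyré, 2015].
- Quadratic growth and a star-convexity property enter the analysis of a conic particle method for games in [Wang and Chizat, 2022].
- For neural networks, [Zhou et al., 2021; Zhou and Ge, 2024] test the gradient against a direction that moves nearby neurons to their target and removes the others.

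We use a direction of this last kind. Our observation is that local convexity of the current Fréchet derivative makes the corresponding test dominate the whole optimality gap, with no remainder to estimate.

**Outline of the paper and main results.** Section 2 describes the problem and the algorithm. Section 3 states the convergence theorem, shows that it contains the original one, and gives a matching bound on the order of the rate. Section 4 collects consequences and an open question. The appendix contains the proofs, which use no result from the works above. The main argument is Appendix C.

## 2 Optimization problem

### 2.1 Framework

**Functional framework.** The setting is that of [Giard et al., 2026]. Fix $0<\tau\le u_{\min}\le u_{\max}$, a compact set $\mathcal X\subset\mathbb R^d\times[u_{\min},u_{\max}]^d$, and a compact subset $\tilde{\mathcal X}$ of its interior. The Euclidean norm is written $|\cdot|$. Let $\mathbb L$ be the Hilbert space of real functions $f\in L^2(\mathbb R^d)$ with
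$$\|f\|_{\mathbb L}^2=(2\pi)^{-d}\int|\hat f(\xi)|^2e^{\tau^2|\xi|^2/2}\,d\xi<\infty,\qquad \hat f(\xi)=\int f(z)e^{-iz\cdot\xi}\,dz.$$
To $x=(t,u)\in\mathbb R^d\times(0,\infty)^d$ is attached the feature $\psi(x)\in\mathbb L$ given by
$$\psi(x)(z)=\prod_{l=1}^d\frac{(2u_l^2+\tau^2)^{1/4}}{(2\pi)^{1/4}(u_l^2+\tau^2)^{1/2}}\exp\Big(-\frac{(z_l-t_l)^2}{2(u_l^2+\tau^2)}\Big).$$
We set $\Psi\mu=\int\psi\,d\mu$.

**Optimization problem.** Given $y\in\mathbb L$ and $\kappa>0$, the objective is
$$J(\mu)=\tfrac12\|\Psi\mu-y\|_{\mathbb L}^2+\kappa\,\mu(\mathcal X).$$
It is minimized over the set $\mathcal M(\mathcal X)^+$ of finite nonnegative measures on $\mathcal X$.

**Kernel and geometry.** A Gaussian integral gives
$$K(x,x'):=\langle\psi(x),\psi(x')\rangle_{\mathbb L}=\prod_{l=1}^d\frac{(2u_l^2+\tau^2)^{1/4}(2u_l'^2+\tau^2)^{1/4}}{(u_l^2+u_l'^2+\tau^2)^{1/2}}\exp\Big(-\frac{(t_l-t_l')^2}{2(u_l^2+u_l'^2+\tau^2)}\Big).$$
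Thus $K>0$ and $\|\psi(x)\|_{\mathbb L}=1$. The Fisher–Rao metric is
$$\mathfrak g_x=\nabla_1\nabla_2K(x,x)=\operatorname{diag}\Big(\Big(\frac1{2u_l^2+\tau^2}\Big)_{l\le d},\Big(\frac{2u_l^2}{(2u_l^2+\tau^2)^2}\Big)_{l\le d}\Big).$$
We write $\|v\|_x^2=v^T\mathfrak g_xv$ and $\nabla^{\mathfrak g}=\mathfrak g_x^{-1}\nabla$, and denote the exponential map by $\exp_x$.

### 2.2 Optimization procedure

**Fréchet derivative.** Let $J'_\mu(x)=\langle\psi(x),\Psi\mu-y\rangle_{\mathbb L}+\kappa$. Expanding the square shows that, for $\mu,\nu\in\mathcal M(\mathcal X)^+$,
$$J(\nu)-J(\mu)=\int J'_\mu\,d(\nu-\mu)+\tfrac12\|\Psi(\nu-\mu)\|_{\mathbb L}^2.\tag{1}$$

**Weight and position updates.** Start from any number $p$ of particles, with weights $\omega_i^1>0$ and positions $x_i^1\in\mathcal X$. With $\mu^k=\sum_{i=1}^p\omega_i^k\delta_{x_i^k}$, Algorithm 2 of [Giard et al., 2026] is the iteration
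$$\omega_i^{k+1}=\omega_i^k\,e^{-\alpha J'_{\mu^k}(x_i^k)},\qquad
x_i^{k+1}=\begin{cases}\exp_{x_i^k}\big(-\beta\nabla^{\mathfrak g}J'_{\mu^k}(x_i^k)\big)&\text{if }x_i^k\in\tilde{\mathcal X},\\ x_i^k&\text{otherwise.}\end{cases}\tag{2}$$

## 3 Theoretical analysis of the algorithm

### 3.1 Exponential local convergence

**Descent property.** The progress made by one step is measured by
$$G_{\alpha,\beta}(\mu)=\alpha\int_{\mathcal X}|J'_\mu|^2\,d\mu+\beta\int_{\tilde{\mathcal X}}\|\nabla^{\mathfrak g}J'_\mu(x)\|_x^2\,d\mu(x),\qquad G=G_{1,1}.$$
The next statement is [Giard et al., 2026, Lemma 3.1], itself modeled on [Chizat, 2022, Lemma 2.5]. We prove it in Appendix B.

**Lemma 3.1.** *Let $0<\kappa\le1$. There is $\epsilon_0\in(0,1]$, depending only on $\mathcal X,\tilde{\mathcal X},\tau$ and on upper bounds for $\|y\|_{\mathbb L}$ and $\mu^1(\mathcal X)$, with the following property. For $0\le\alpha,\beta\le\epsilon_0$, the iteration (2) is well defined, its particles stay in $\mathcal X$, and*
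$$J(\mu^{k+1})-J(\mu^k)\le-\tfrac12G_{\alpha,\beta}(\mu^k)\qquad\text{for all }k\ge1.\tag{3}$$

**Non-degeneracy of the solution.** We work under the following hypothesis.

**Assumption 1.** *The objective $J$ has a minimizer $\mu^\star=\sum_{j=1}^{p^\star}\omega_j^\star\delta_{x_j^\star}$, with positive weights and distinct atoms in the interior of $\tilde{\mathcal X}$. Its certificate $\eta^\star=1-J'_{\mu^\star}/\kappa$ satisfies:*

1. *$\eta^\star\le1$ on $\mathcal X$, with equality exactly at the points $x_j^\star$;*
2. *$\nabla^2\eta^\star(x_j^\star)$ is negative definite for each $j$.*

Each $x_j^\star$ is then an interior maximum of $\eta^\star$, so $\nabla\eta^\star(x_j^\star)=0$. At a critical point the Euclidean and Riemannian Hessians coincide. Assumption 1 therefore follows from the non-degeneracy assumption of [Giard et al., 2026, Section 3.2]. The latter also requires uniqueness of the minimizer and a lower bound on the Gram matrix $\tilde\Upsilon$ of the features and their derivatives. We assume neither.

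**Convergence guarantees.** Write $E(\mu)=J(\mu)-J(\mu^\star)$ for the optimality gap. The main result is proved in Appendix C.

**Theorem 3.1 (Exponential local convergence).** *Let $0<\kappa\le1$ and let Assumption 1 hold. There are $J_0>0$ and $R_0\in(0,1)$, depending only on $\mathcal X,\tilde{\mathcal X},\tau,\mu^\star,\eta^\star$, with the following properties.*

*Gradient inequality: for every $\mu\in\mathcal M(\mathcal X)^+$,*
$$E(\mu)\le J_0\kappa^2\quad\Longrightarrow\quad G(\mu)\ge R_0\,\kappa\,E(\mu).\tag{4a}$$

*Convergence of CPGD: suppose that $E(\mu^1)\le J_0\kappa^2$. Let $\alpha,\beta\in[0,1]$ be any step sizes for which the conclusion of Lemma 3.1 holds. Then, for all $k\ge1$,*
$$E(\mu^k)\le\Big(1-\tfrac12\min\{\alpha,\beta\}R_0\,\kappa\Big)^{k-1}E(\mu^1).\tag{4b}$$

**Positioning relative to [Giard et al., 2026].** Their Theorem 3.1 assumes $E(\mu^1)\le J_0\kappa^{12}$. It concludes that $\frac12\min\{\alpha,\beta\}R_0\kappa^6<1$ and that (4b) holds with $\kappa^6$ in place of $\kappa$. Its constants may also depend on $\|y\|_{\mathbb L}$ and $\mu^1(\mathcal X)$. Since $\kappa^{12}\le\kappa^2$, $\kappa^6\le\kappa$ and $R_0<1$, that theorem follows in full from the one above.

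The original proof tracks the mass, barycenter and variance of the particles near each atom. It estimates about a dozen remainder terms, using third derivatives of the features and comparisons between two notions of distance. The remainders are absorbed by shrinking the neighborhoods of the atoms to a radius of order $\kappa$. This produces the exponents $12$ and $6$, which the authors point out are not optimized.

Here the neighborhoods are Euclidean balls of fixed radius, two derivatives suffice, and $G$ is never expanded. Geodesics appear only in the descent lemma.

### 3.2 Optimality of the rate

A frozen particle can only lose its weight at a speed proportional to $\kappa$. This gives the following bound, proved in Appendix D.

**Proposition 3.1.** *Let $0<\kappa\le1$, let $x^\star$ be interior to $\tilde{\mathcal X}$, and take $y=(1+\kappa)\psi(x^\star)$. Then Assumption 1 holds with $\mu^\star=\delta_{x^\star}$ and $\eta^\star=K(\cdot,x^\star)$. If the hypotheses of (4b) hold with $\alpha=\beta>0$ and one particle starts in $\mathcal X\setminus\tilde{\mathcal X}$, then*
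$$\liminf_{k\to\infty}E(\mu^k)^{1/k}\ge1-\alpha\kappa.$$

Such initializations exist: take $(1-\epsilon)\delta_{x^\star}+\epsilon\delta_{\bar x}$ with $\bar x\in\partial\mathcal X$ and $\epsilon>0$ small. In this example $\mu^\star$ and $\eta^\star$ do not depend on $\kappa$, and neither does $R_0$. The quantity $R_0\kappa$ in (4b) cannot be replaced by anything larger than $2\kappa$.

## 4 Discussion and open problems

**Natural gradient descent.** Inequality (4a) does not involve the update rule, and Appendix B remains valid with straight segments in place of geodesics. The theorem thus also holds when unfrozen particles are updated by $x\mapsto x-\beta\nabla^{\mathfrak g}J'_\mu(x)$ with fixed step sizes.

**Checking non-degeneracy.** A separate result, [Giard et al., 2026, Theorem 3.2], derives their non-degeneracy assumption from separation of the statistical target, for small noise and small $\kappa$. We neither use nor reprove it. Its conclusion implies Assumption 1, so it can be combined with Theorem 3.1.

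**Size of the basin.** As in the original theorem, the guarantee is local and its constants depend on the unknown solution. We do not know whether the exponent $2$ in the condition $E(\mu^1)\le J_0\kappa^2$ can be lowered.

# Appendix

## A Technical lemma

We need three elementary facts about the features. Positivity of the kernel is also used to bound masses in [Giard et al., 2026], and item (iii) is the classical identifiability of Gaussian mixtures [Yakowitz and Spragins, 1968].

**Lemma A.1.**

*(i) The map $\psi$ is smooth. There is $L\ge1$, depending on $\mathcal X$ and $\tau$, such that for $x,x'\in\mathcal X$ and $v\in\mathbb R^{2d}$,*
$$\|\psi(x)-\psi(x')\|_{\mathbb L}\le L|x-x'|,\qquad\|\nabla^2\psi(x)[v,v]\|_{\mathbb L}\le L|v|^2,\qquad\|v\|_x\le L|v|.$$

*(ii) With $c_{\mathcal X}=(\min_{\mathcal X\times\mathcal X}K)^{1/2}>0$, every $\mu\in\mathcal M(\mathcal X)^+$ satisfies $c_{\mathcal X}\,\mu(\mathcal X)\le\|\Psi\mu\|_{\mathbb L}\le\mu(\mathcal X)$.*

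*(iii) Features at finitely many distinct points are linearly independent.*

*Proof.* (i) We have
$$\widehat{\psi(x)}(\xi)\,e^{\tau^2|\xi|^2/4}=\prod_l\big(2\pi(2u_l^2+\tau^2)\big)^{1/4}e^{-it_l\xi_l-(2u_l^2+\tau^2)\xi_l^2/4}.$$
Locally uniformly in $x$, each $x$-derivative of this function is bounded by a polynomial in $|\xi|$ times $e^{-\tau^2|\xi|^2/4}$. Smoothness follows by dominated convergence. The bounds follow from compactness of the convex hull of $\mathcal X$.

(ii) Use $\|\Psi\mu\|_{\mathbb L}^2=\iint K\,d\mu\,d\mu$ and $c_{\mathcal X}^2\le K\le1$.

(iii) Along a line $s\mapsto sz$, the function $\psi(x_j)$ is a positive multiple of $e^{-a_js^2+b_js}$, where
$$a_j=\sum_l\frac{z_l^2}{2(u_{j,l}^2+\tau^2)},\qquad b_j=\sum_l\frac{z_lt_{j,l}}{u_{j,l}^2+\tau^2}.$$
For $i\ne j$, at least one of $a_i-a_j$ and $b_i-b_j$ is a nonzero polynomial in $z$. So we can choose $z$ making the pairs $(a_j,b_j)$ distinct. In any nontrivial linear combination, one term then dominates all others as $s\to+\infty$, and the combination is not zero. ∎

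## B Proof of Lemma 3.1

The letter $C$ denotes constants with the dependence allowed in the lemma. By induction, it suffices to treat one step from a measure $\mu=\sum_i\omega_i\delta_{x_i}\in\mathcal M(\mathcal X)^+$ with $J(\mu)\le J(\mu^1)$.

Since $\kappa\le1$, we have $J(\mu^1)\le C$, hence $\|\Psi\mu-y\|_{\mathbb L}\le C$. Lemma A.1 and compactness then give $\mu(\mathcal X)\le C$ and $|J'_\mu(x)|+\|\nabla^{\mathfrak g}J'_\mu(x)\|_x\le C$ on $\mathcal X$.

**Interpolating the step.** Set
$$a_i=-\alpha J'_\mu(x_i),\qquad v_i=-\beta\,\mathbf 1_{\tilde{\mathcal X}}(x_i)\nabla^{\mathfrak g}J'_\mu(x_i),\qquad q_i=\big(a_i^2+\|v_i\|_{x_i}^2\big)^{1/2}.$$
Then $q_i\le C\epsilon_0$ and $Q:=\sum_i\omega_iq_i^2\le\epsilon_0G_{\alpha,\beta}(\mu)$.

Recall that $\tilde{\mathcal X}$ is a compact subset of the interior of $\mathcal X$. For $\epsilon_0$ small, we therefore have $q_i\le1$, and the geodesics $\gamma_i(s)=\exp_{x_i}(sv_i)$ exist and stay in $\mathcal X$ for $s\in[0,1]$. The path $\mu_s=\sum_i\omega_ie^{sa_i}\delta_{\gamma_i(s)}$ joins $\mu$ to the next iterate.

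**Derivatives along the path.** Geodesics have constant speed, so $|\dot\gamma_i|\le Cq_i$. The Christoffel symbols are bounded on $\mathcal X$, so the geodesic equation gives $|\ddot\gamma_i|\le Cq_i^2$. Hence, for $n=0,1,2$, the $n$-th derivative of $s\mapsto e^{sa_i}\psi(\gamma_i(s))$ has norm at most $Cq_i^n$. For $Z(s)=\Psi\mu_s$, we obtain
$$\|Z\|_{\mathbb L}\le C,\qquad\|\dot Z\|_{\mathbb L}^2\le C\Big(\sum_i\omega_iq_i\Big)^2\le CQ,\qquad\|\ddot Z\|_{\mathbb L}\le CQ,$$
where the middle bound uses Cauchy–Schwarz and $\mu(\mathcal X)\le C$. The function $\varphi(s)=J(\mu_s)$ thus satisfies
$$\varphi'(0)=\sum_i\omega_i\big(a_iJ'_\mu(x_i)+v_i\cdot\nabla J'_\mu(x_i)\big)=-G_{\alpha,\beta}(\mu),$$
$$\varphi''(s)=\|\dot Z\|_{\mathbb L}^2+\langle Z-y,\ddot Z\rangle_{\mathbb L}+\kappa\sum_i\omega_ia_i^2e^{sa_i}\le CQ.$$
Taylor's formula gives $\varphi(1)-\varphi(0)\le-(1-C\epsilon_0)G_{\alpha,\beta}(\mu)$. Choosing $\epsilon_0\le1/(2C)$ proves (3). ∎

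## C Proof of Theorem 3.1

**Roadmap of the proof.** We introduce a quantity $D(\mu)$ that plays the role of a squared distance to $\mu^\star$. We prove $D\le C_1E/\kappa$ in C.2 and $E^2\le C_2GD$ in C.3. Together they give (4a).

All constants below depend only on $\mathcal X,\tilde{\mathcal X},\tau,\mu^\star,\eta^\star$, and $j$ ranges over $1,\dots,p^\star$. Let $\omega_\star=\min_j\omega_j^\star$, and let $\sigma$ be the smallest eigenvalue of the matrix $(K(x_i^\star,x_j^\star))_{i,j}$. By Lemma A.1(iii) and $K(x,x)=1$, we have $0<\sigma\le1$. (If $\mu^\star=0$, take $\omega_\star=\sigma=1$; all sums over $j$ are then empty.)

### C.1 Near and far regions

By Assumption 1 and continuity, there are disjoint closed Euclidean balls $B_j\subset\tilde{\mathcal X}$ of positive radius, centered at the $x_j^\star$, on which $\nabla^2\eta^\star$ is negative definite. Let $B_0=\mathcal X\setminus\bigcup_jB_j$. Its closure is compact and contains no $x_j^\star$. So there is $c>0$ such that
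$$-\nabla^2\eta^\star\succeq2cI\ \text{ on each }B_j,\qquad1-\eta^\star\ge c\ \text{ on }B_0.\tag{5}$$
Put $\rho(x)=|x-x_j^\star|$ on $B_j$ and $\rho=1$ on $B_0$. Since $1-\eta^\star$ and its gradient vanish at each $x_j^\star$, (5) gives $1-\eta^\star\ge c\rho^2$ on $\mathcal X$.

For $\mu\in\mathcal M(\mathcal X)^+$, write $E=E(\mu)$ and
$$h=\Psi(\mu-\mu^\star),\qquad m_j=\mu(B_j),\qquad D=\int\rho^2\,d\mu+\sum_j(m_j-\omega_j^\star)^2.$$
The function $J'_{\mu^\star}=\kappa(1-\eta^\star)$ vanishes on the support of $\mu^\star$. Identity (1), applied at $\mu^\star$, therefore yields
$$E=\kappa\int(1-\eta^\star)\,d\mu+\tfrac12\|h\|_{\mathbb L}^2\ \ge\ c\kappa\int\rho^2\,d\mu+\tfrac12\|h\|_{\mathbb L}^2.\tag{6}$$

### C.2 Lower bound on the optimality gap

Suppose that $E\le\frac12$. Then $\|h\|_{\mathbb L}\le1$ by (6), and Lemma A.1(ii) gives $\mu(\mathcal X)\le M:=(1+\mu^\star(\mathcal X))/c_{\mathcal X}$. By the definition of $h$,
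$$\sum_j(m_j-\omega_j^\star)\psi(x_j^\star)=h-\int_{B_0}\psi\,d\mu-\sum_j\int_{B_j}\big(\psi(x)-\psi(x_j^\star)\big)\,d\mu(x).$$
The right-hand side has norm at most $\|h\|_{\mathbb L}+L\int\rho\,d\mu$. Squaring and using Cauchy–Schwarz,
$$\sigma\sum_j(m_j-\omega_j^\star)^2\le2\|h\|_{\mathbb L}^2+2L^2M\int\rho^2\,d\mu.$$
With (6) and $\kappa\le1$, this proves
$$D\le C_1\frac E\kappa,\qquad C_1:=\frac1c+\frac1\sigma\Big(4+\frac{2L^2M}c\Big).\tag{7}$$

### C.3 Upper bound on the optimality gap

Suppose now that $E\le J_0\kappa^2$, where
$$J_0:=\min\Big\{\frac12,\ \frac{\omega_\star^2}{4C_1},\ \frac{2c^2}{L^2}\Big\}.$$

**Each ball carries mass.** By (7), $|m_j-\omega_j^\star|\le\omega_\star/2$. So $m_j\ge\omega_j^\star/2$, and $\theta_j:=\omega_j^\star/m_j$ lies in $(0,2]$.

**The function $J'_\mu$ is convex on each ball.** We have $J'_\mu=\kappa(1-\eta^\star)+\langle\psi(\cdot),h\rangle_{\mathbb L}$, and (6) gives $\|h\|_{\mathbb L}\le\sqrt{2J_0}\,\kappa\le2c\kappa/L$. By (5) and Lemma A.1(i),
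$$\nabla^2J'_\mu\succeq(2c\kappa-L\|h\|_{\mathbb L})I\succeq0\quad\text{on }B_j.$$

**Tangent inequality.** Consequently, for all $x\in B_j$,
$$J'_\mu(x_j^\star)\ge J'_\mu(x)-(x-x_j^\star)\cdot\nabla J'_\mu(x).$$
Integrate this against the measure $\theta_j\,\mu|_{B_j}$, whose mass is $\omega_j^\star$, and sum over $j$:
$$\int J'_\mu\,d\mu^\star\ge\sum_j\theta_j\int_{B_j}\big(J'_\mu(x)-(x-x_j^\star)\cdot\nabla J'_\mu(x)\big)\,d\mu(x).$$
Identity (1) with $\nu=\mu^\star$ gives $E\le\int J'_\mu\,d\mu-\int J'_\mu\,d\mu^\star$. Hence
$$E\le\int\big(a\,J'_\mu+v\cdot\nabla J'_\mu\big)\,d\mu,\qquad
(a(x),v(x)):=\begin{cases}\big(1-\theta_j,\ \theta_j(x-x_j^\star)\big)&\text{on }B_j,\\(1,0)&\text{on }B_0.\end{cases}\tag{8}$$

**Cauchy–Schwarz.** With $C_2:=\max\{4L^2,2/\omega_\star\}$, the bounds on $m_j$ and $\theta_j$ give
$$\int\big(a^2+\|v\|_x^2\big)\,d\mu\le\mu(B_0)+\sum_j\frac{(m_j-\omega_j^\star)^2}{m_j}+4L^2\sum_j\int_{B_j}\rho^2\,d\mu\le C_2D.$$
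The field $v$ vanishes outside $\tilde{\mathcal X}$, and $|v\cdot\nabla J'_\mu|\le\|v\|_x\|\nabla^{\mathfrak g}J'_\mu\|_x$. Applying Cauchy–Schwarz to (8), we obtain
$$E^2\le C_2\,G(\mu)\,D.\tag{9}$$

### C.4 Exponential convergence

By (7) and (9), $E^2\le C_1C_2\,G(\mu)E/\kappa$. This proves (4a) with $R_0=1/(C_1C_2)$, the case $E=0$ being trivial. Since $C_1,C_2\ge4$, we have $R_0<1$.

By (3), the sequence $E(\mu^k)$ is nonincreasing, so (4a) applies to every iterate. Therefore
$$E(\mu^{k+1})\le E(\mu^k)-\tfrac12\min\{\alpha,\beta\}\,G(\mu^k)\le\Big(1-\tfrac12\min\{\alpha,\beta\}R_0\kappa\Big)E(\mu^k),$$
and (4b) follows by induction. ∎

## D Proof of Proposition 3.1

For $y=(1+\kappa)\psi(x^\star)$,
$$J'_{\delta_{x^\star}}(x)=\kappa\big(1-K(x,x^\star)\big)=\tfrac\kappa2\|\psi(x)-\psi(x^\star)\|_{\mathbb L}^2.$$
This function is nonnegative, vanishes only at $x^\star$, and has Hessian $\kappa\mathfrak g_{x^\star}\succ0$ there. By (1), $\delta_{x^\star}$ is a minimizer, and Assumption 1 holds.

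Let particle $i$ start at $\bar x\in\mathcal X\setminus\tilde{\mathcal X}$, where it stays, and put $\lambda=\kappa(1-K(\bar x,x^\star))\in(0,\kappa)$. By (4b) and (6), $\Psi\mu^k\to\Psi\mu^\star$, so $J'_{\mu^k}(\bar x)\to\lambda$. The weight update then gives $(\omega_i^k)^{1/k}\to e^{-\alpha\lambda}$. The equality in (6) shows that $E(\mu^k)\ge\lambda\,\omega_i^k$. Hence
$$\liminf_{k\to\infty}E(\mu^k)^{1/k}\ge e^{-\alpha\lambda}\ge1-\alpha\kappa.\qquad∎$$
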